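# How Finely Must Treatments Be Recorded? Sharp Discretization Limits for Heterogeneity Decompositions

Claude

*Autonomous unpublished manuscript*

## Abstract

Heiler and Knaus decompose group differences in treatment effects into effect heterogeneity and three targeting components. They handle continuous treatments by partitioning them into cells. This paper determines how accurate any procedure can be if it sees a $d$-dimensional treatment only through one of $K$ cells. We assume randomized access, bounded outcomes, overlap, and Hölder smoothness $s$ in the treatment at each covariate value. Under the best partition, the worst-case length of the identified set of each component has exact order $K^{-(s+\min\{s,b\})/d}$. Here $b=1$ for grids, $b=\max\{1,d-1\}$ for axis-parallel trees, and $b=\infty$ for arbitrary partitions. With finitely many covariate values and $s>(d+1)/2$, the minimax estimation error is this quantity plus $n^{-1/2}$. By contrast, in an example where the treatment density and outcome regression are linear, treating cells as treatment versions leaves a bias of order at least $K^{-2/d}$ on every partition. The example refutes the discretization bound stated by Heiler and Knaus.

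## 1 Introduction

Programs rarely deliver the same treatment to everyone. A gender gap in the returns to training may arise because women and men respond differently or because they receive different training. Heiler and Knaus (2025), henceforth HK, separate these explanations. They split a difference in group effects into effect heterogeneity $\Delta_1$ and targeting terms $\Delta_2,\Delta_3,\Delta_4$, all defined relative to a baseline $d_0$.

Estimating these terms requires data on the treatment actually received. When it is continuous, such as hours spent in each of $d$ modules, HK partition its range into $K$ cells and treat each cell as a version. Their Corollary 8.1 states that $s$ derivatives make the resulting bias $O(K^{-s})$. They also recommend collecting data on versions and suggest data-driven aggregation. This raises the question of how much $K$ categories can reveal when both the categories and the estimator are chosen optimally.

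This paper answers that question for experiments with randomized access, bounded outcomes and overlap. The treatment density and the outcome regression are $s$-smooth in the treatment, uniformly over covariates. Table 1 gives the results. Each entry has matching upper and lower bounds, without logarithmic factors.

**Table 1: Smallest worst-case discretization error with $K$ cells**

| Procedure | Partition | Error |
|---|---|---|
| Cells treated as versions ($d_0$ and $\Delta_1$, $s\ge1$) | any | $K^{-2/d}$ |
| Any | grid | $K^{-(s+\min\{s,1\})/d}$ |
| Any | axis-parallel tree ($d\ge2$) | $K^{-(s+\min\{s,d-1\})/d}$ |
| Any | any | $K^{-2s/d}$ |

The first row shows that the HK estimator gains nothing from smoothness beyond one derivative. The bias bound in their Corollary 8.1 therefore fails for $s>2$, even for a scalar treatment. The cause is confounding within cells, and it does not concern their results for discrete treatments.

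The other rows show that a different estimator can do better than the rate they state. For a scalar treatment and $s\ge1$, intervals permit $K^{-s-1}$. Categories that are unions of intervals permit $K^{-2s}$, and no partition does better.

The main construction concerns trees. Although the smoothness is the same in all directions, trees with long, thin leaves beat every grid by a power of $K$ when $d\ge3$ and $s>1$. For $d\ge2$, trees match unrestricted partitions exactly when $s\le d-1$.

These limits determine how many categories root-$n$ estimation needs when covariates are discrete and $s>(d+1)/2$. For $d=1$ and $s=2$, the case HK discuss, the four rows require $K$ of order $n^{1/4}$, $n^{1/6}$, $n^{1/6}$ and $n^{1/8}$ (for $d=1$, trees are grids). For $d=3$ and $s=4$, they require $n^{3/4}$, $n^{3/10}$, $n^{1/4}$ and $n^{3/16}$.

Section 2 reviews related work and Section 3 gives the counterexample. Section 4 derives the identification limits, Section 5 treats estimation, and Section 6 concludes. Proofs are in the Appendix.

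## 2 Literature

The closest work is Section 8 of HK. VanderWeele and Hernán (2013) and Caetano et al. (2025) study what estimands based on aggregated treatments mean. We keep the disaggregated target fixed and optimize over the aggregation.

The study of bias from subclassification goes back to Cochran (1968). Ou and Nabi (2026) analyze a mediation functional of similar form to ours. They write its coarsening error as a within-bin covariance, and identity (1) below is a version of that representation. They obtain an error of second order in the bin width using within-bin means of the underlying variable. Liu (2026) bounds treatment effects when covariates are discretized. Our upper bounds use only cell labels and reach every order that smoothness permits. Our lower bounds cover all estimators. We know of no earlier matching bounds over these classes of partitions.

Higher-order corrections for binning are familiar in density estimation (Hall and Wand, 1996; Minnotte, 1998), and our grid construction follows that idea. Davydov, Kozynenko and Skorokhodov (2020) show that thin convex cells, adapted to one given function, improve piecewise constant approximation in $L^p$. Here one partition must serve a whole smoothness class, and the error is measured against smooth test functions.

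Several tools come from approximation theory. The reduction to perturbations invisible in the data is standard in optimal recovery (Traub, Wasilkowski and Woźniakowski, 1988). The extreme-point argument in Appendix C is standard for widths (Pinkus, 1985). The sign construction in Appendix D.3 is related to Hobby and Rice (1965). The tree uses sparse grids (Smolyak, 1963), with an index set tilted to remove logarithms as in Griebel and Knapek (2009). The new steps are to fit all the component grids into one partition and to prove that no tree does better. Estimation uses cross-fitting as in Chernozhukov et al. (2018).

## 3 Motivating Example

Let the covariates be $X=(G,W)$, where $G\in\{0,1\}$ is the group. Access $A\in\{0,1\}$ is randomized. Units with access receive $T\in[0,1]^d$, with conditional density $f(t|x)$ and mean outcome $\mu(t,x)$. Write $\bar f(t)=E[f(t|X)]$, $\bar\mu(t)=E[\mu(t,X)]$ and $\mu_g(t)=E[\mu(t,X)\mid G=g]$. If control outcomes are zero, then
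$$d_0=\int\bar f\bar\mu,\qquad \Delta_1=\int\bar f(\mu_1-\mu_0).$$

Given a partition $\mathcal V$, the HK estimator targets pseudo-true values $d_0^*$ and $\Delta_1^*$. These replace $\mu(t,x)$ on each cell $v$ by $E[Y\mid A=1,T\in v,X=x]$. Put $\ell(t,x)=f(t|x)/\bar f(t)$ and
$$\Gamma(x)=\sum_{v\in\mathcal V}\frac{\int_v\int_v[\mu(t,x)-\mu(t',x)][\ell(t,x)-\ell(t',x)]\,\bar f(t)\bar f(t')\,dt\,dt'}{2\int_vf(t|x)\,dt}.$$
Then
$$d_0^*-d_0=E[\Gamma(X)],\qquad \Delta_1^*-\Delta_1=E[\Gamma(X)\mid G=1]-E[\Gamma(X)\mid G=0].\tag{1}$$
On a grid of equal cubes, both biases are $O(K^{-2/d})$ under overlap if $\mu$ and $f$ are uniformly Lipschitz in $t$.

Now let $W$ be independent of $G$ and uniform on the $2d$ signed coordinate vectors. Set
$$z=W'(t-\tfrac12\mathbf 1),\qquad f(t|x)=1+z,\qquad \mu(t,x)=(1+G)z/2.$$
People tend to receive more of what benefits them. Both groups have the same dose-response curve, $\mu_0=\mu_1=0$.

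**Proposition 3.1 (Saturation).** *In this example $d_0=\Delta_1=0$. Yet every measurable partition with at most $K$ cells gives*
$$d_0^*\ge\Delta_1^*\ge c_dK^{-2/d},$$
*where $c_d>0$ depends only on $d$, and $c_1=1/36$.*

Theorem 8.1 of HK rests on an inequality that bounds $d_0^*-d_0$ by the errors of approximating $\bar\mu$ and $\bar f$ with step functions. Both functions are constant here. The bound is therefore zero, and the inequality is false. Its derivation equates $E[E[Y\mid T\in v,X]]$ with the $\bar f$-weighted average of $\bar\mu$ over $v$, which omits $\Gamma$.

Saturation does not depend on the symmetry of the example. For $d=1$, (1) gives $d_0^*-d_0\gtrsim K^{-2}$ in any smooth design with overlap where $\partial_t\mu\,\partial_t\ell$ is bounded below by a positive constant. This condition survives small smooth perturbations.

In the example, negligible bias requires $K\gg n^{d/4}$. For $d\ge2$, this conflicts with the restriction $K=o(\sqrt n)$ in HK.

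## 4 Framework and Identification Limits

### 4.1 Setting

Let $\langle h,u\rangle=\int_{[0,1]^d}hu$. Define $\pi_g=P(G=g)$, $f_g(t)=E[f(t|X)\mid G=g]$ and $m_{ag}=E[Y\mid A=a,G=g]$. Under unconfoundedness of $T$ given $X$, and with a single control condition, the HK parameters are $d_0=\langle\bar f,\bar\mu\rangle$ and
$$\begin{aligned}
\Delta_1&=\langle\bar f,\mu_1-\mu_0\rangle-(m_{01}-m_{00}),\\
\Delta_2&=\langle f_1-f_0,\bar\mu\rangle,\\
\Delta_3&=\langle f_1-\bar f,\mu_1-\bar\mu\rangle-\langle f_0-\bar f,\mu_0-\bar\mu\rangle,\\
\Delta_4&=(m_{11}-\langle f_1,\mu_1\rangle)-(m_{10}-\langle f_0,\mu_0\rangle).
\end{aligned}\tag{2}$$
Throughout, $\theta$ denotes any of these five parameters.

For $s>0$, put $r=\lceil s\rceil$. The norm $\|h\|_{C^s}$ is the maximum of the supremum norms of the derivatives of order below $r$ and the $(s-r+1)$-Hölder constants of the derivatives of order $r-1$.

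**Assumption A (Design, Overlap and Smoothness).** *Fix $p\in(0,1)$, $s>0$ and $B\ge4$. The sample space of $W$ has at least two points.*

- A.1) (Design) *$A$ is independent of $X$, $P(A=1)=p$, and $|Y|\le1$.*
- A.2) (Overlap) *$\pi_g\ge1/B$ and $f(t|x)\ge1/B$ for all $g,t,x$.*
- A.3) (Smoothness) *$\|f(\cdot|x)\|_{C^s}\le B$ and $\|\mu(\cdot,x)\|_{C^s}\le B$ for all $x$.*

Let $\mathcal P$ be the set of laws satisfying Assumption A. No smoothness in $x$ is required. Unlike HK, we impose smoothness on the conditional functions, because Section 3 shows that their averages do not control the bias. Constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ never depend on $n$, $K$, the partition or the law.

The analyst observes the record $O$, which consists of $(Y,X,A)$ and, if $A=1$, the cell of $\mathcal V$ containing $T$. The worst-case length of the identified set is
$$\omega_\theta(\mathcal V)=\sup\{\theta(P)-\theta(P'):\ P,P'\in\mathcal P\text{ induce the same law of }O\}.$$

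### 4.2 Main Results

A single geometric quantity governs all five parameters:
$$\eta(\mathcal V)=\sup\Big\{\langle h,u\rangle:\ \|h\|_{C^s}\le1,\ \|u\|_{C^s}\le1,\ \int_vu=0\text{ for all }v\in\mathcal V\Big\}.$$

**Theorem 4.1 (A Given Partition).** *Under Assumption A, $\omega_\theta(\mathcal V)\asymp\eta(\mathcal V)$ uniformly over finite measurable partitions.*

The lower bound compares two populations that generate identical records. In one, treatment affects nobody. In the other, all five parameters have magnitude of order $\eta(\mathcal V)$.

A *grid* is a product of interval partitions with arbitrary cut points. A *tree* is obtained from the cube by repeatedly splitting one cell with an axis-parallel hyperplane. Define
$$\rho_K=K^{-(s+\min\{s,b\})/d},\qquad b=\begin{cases}1&\text{for grids},\\ \max\{1,d-1\}&\text{for trees},\\ \infty&\text{for all measurable partitions}.\end{cases}$$

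**Theorem 4.2 (Optimal Partitions).** *Let Assumption A hold, with any $d\ge1$ and $s>0$. For each of the three classes and all $K\ge1$,*
$$\inf_{\mathcal V}\omega_\theta(\mathcal V)\asymp\rho_K,$$
*where the infimum is over partitions in the class with at most $K$ cells.*

The upper bounds replace a smooth function $h(T)$ by a surrogate $Sh$ that depends only on the cell and has almost the same expectation.

**Proposition 4.3 (Surrogates).** *Fix $s>0$ and $s_0\in(1/2,1]$. For each class and each $K$, there are a partition in the class with at most $K$ cells and a linear map $S$ into functions constant on its cells such that*
$$|\langle Sh-h,u\rangle|\le C\rho_K\|h\|_{C^s}\|u\|_{C^s},\tag{3}$$
$$\|Sh-h\|_{L^2}\le\epsilon_K\|h\|_{C^{s_0}},\qquad\text{where }\epsilon_K\to0\text{ as }K\to\infty.\tag{4}$$

If $u$ integrates to zero on every cell, then $\langle Sh,u\rangle=0$, so (3) gives $\eta(\mathcal V)\le C\rho_K$. Property (4) is used to control variance.

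For $d\ge3$, the optimal tree first cuts the last coordinate into very thin slabs. Neighboring slabs contain nearly identical populations, so they can serve as subsamples on which different things are recorded. Most slabs record little about the other coordinates. A few record them finely, and smoothness in the last coordinate lets us combine the results.

## 5 Estimation and Inference

### 5.1 Orthogonal Moments

By (2), each $\theta$ is a smooth function of the means of $1\{A=a,G=g\}$ and $Y1\{A=a,G=g\}$ and of the four quantities
$$\beta_{gg'}=p\,\pi_g\pi_{g'}\langle f_{g'},\mu_g\rangle.$$
Fix $g,g'$, write $\beta=\beta_{gg'}$, and let $w(t,x)=\pi_{g'}f_{g'}(t)/f(t|x)$. Take the partition and the map $S$ from Proposition 4.3.

Split $n$ independent records into equal halves, dropping one if $n$ is odd. Estimate $\hat\mu$ and $\hat w$ on one half. On the other, average
$$\Psi_{ij}=1\{G_i=g\}\Big\{A_j1\{G_j=g'\}\,S[\hat\mu(\cdot,X_i)](T_j)+A_i\,S\big[\hat w(\cdot,X_i)(Y_i-\hat\mu(\cdot,X_i))\big](T_i)\Big\}$$
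over ordered pairs $i\ne j$. This expression depends on the treatments only through their cells. Exchange the halves and average the two results to obtain $\hat\beta$.

Define $\hat\theta$ by substituting these estimates and the sample means into (2) and truncating to the range of $\theta$. Set it to zero if a denominator vanishes.

### 5.2 Large Sample Properties

Let $r_\mu^2=E\iint(\hat\mu-\mu)^2\,dt\,dP_X$, and define $r_w$ likewise. Write $E_n$ for the sample mean and put
$$\psi=1\{G=g\}\big\{p\pi_{g'}\langle f_{g'},\mu(\cdot,X)\rangle+A\,w(T,X)(Y-\mu(T,X))\big\}+A1\{G=g'\}\pi_g\mu_g(T)-2\beta.$$

**Theorem 5.1 (General Covariates).** *Let Assumption A hold with $s\ge s_0>1/2$. Suppose the $C^s$ norms of $\hat\mu(\cdot,x)$ and $\hat w(\cdot,x)$ are bounded by a fixed constant. Then*
$$E|\hat\beta-\beta-E_n\psi|\lesssim\rho_K+r_\mu r_w+n^{-1/2}(\epsilon_K+r_\mu+r_w)+n^{-1}.$$
*If $r_\mu+r_w\to0$ and $\sqrt n(\rho_K+r_\mu r_w)\to0$ for all $g,g'$, then $\sqrt n(\hat\theta-\theta)$ is asymptotically normal. Its limit equals that of the infeasible estimator that uses the exact treatment and the true nuisances.*

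There is no upper restriction on $K$. For discrete covariates, suitable nuisance estimators can be built from the records alone.

**Theorem 5.2 (Minimax Rate).** *Let $s>(d+1)/2$. Let $W$ take values in a fixed finite set $\mathcal W$, and let $B\ge6|\mathcal W|$. Let $\mathcal P_0$ consist of the laws in $\mathcal P$ that give every covariate value probability at least $1/B$. For each class of partitions, uniformly in $n\ge4$ and $K\ge1$,*
$$\inf_{\mathcal V}\ \inf_{\tilde\theta}\ \sup_{P\in\mathcal P_0}E_P|\tilde\theta-\theta|\asymp n^{-1/2}+\rho_K.$$
*Here $\mathcal V$ has at most $K$ cells and $\tilde\theta$ is any function of the records. The estimator $\hat\theta$ with the nuisances in Appendix E.2 attains this rate. It has the normal limit of Theorem 5.1 whenever $\sqrt n\rho_K\to0$.*

In this model, root-$n$ estimation is therefore possible if and only if
$$K\gtrsim n^{d/(2s+2\min\{s,b\})}.$$

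## 6 Concluding Remarks

Under Assumption A, the accuracy of the decomposition depends on the shape of the treatment categories as well as their number. Treating categories as versions leaves smoothness unused. The surrogate moments recover it as far as the class of partitions allows.

The results concern rates. The constructions use $s$, and their constants can be large, especially for trees. The optimal exponents for general convex cells and for box partitions that are not trees are not determined here.

# Supplemental Appendix

Cells of measure zero are ignored throughout.

## A Supplementary Material for Section 3

Fix $x$ and a cell $v$. Since $f=\ell\bar f$, the cell's contribution to the bias is
$$\int_v\bar f\cdot\frac{\int_v\mu f}{\int_vf}-\int_v\mu\bar f=\frac{\int_v\bar f\int_v\mu\ell\bar f-\int_v\mu\bar f\int_v\ell\bar f}{\int_vf}.$$
The numerator is half the double integral in $\Gamma$. This proves (1).

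In the example, $\bar f=1$ and $\ell=1+z$. Let $\bar t_v$ be the centroid of $v$. Then $\Gamma(x)=(1+G)\Gamma_0(W)$, where
$$\Gamma_0(W)=\sum_v\frac{|v|\int_v[W'(t-\bar t_v)]^2dt}{2\int_v(1+z)\,dt}\ge\frac13\sum_v\int_v[W'(t-\bar t_v)]^2dt.$$
Hence
$$d_0^*\ge\Delta_1^*=E\,\Gamma_0(W)\ge\frac1{3d}\sum_v\int_v|t-\bar t_v|^2dt.$$
Among sets of given volume, a ball minimizes the second moment. Each integral is therefore at least $c|v|^{1+2/d}$, with $c=1/12$ for $d=1$. Convexity gives $\sum_v|v|^{1+2/d}\ge K^{-2/d}$, which proves Proposition 3.1. ∎

## B Proof of Theorem 4.1

**Upper bound.** Let $P$ and $P'$ induce the same law of $O$, and put $\nu=\mu f$. The two laws share $P_X$ and all $m_{ag}$. For almost every $x$, both $f(\cdot|x)-f'(\cdot|x)$ and $\nu(\cdot,x)-\nu'(\cdot,x)$ integrate to zero on every cell.

Let $\Phi(a_1,a_2,a_3)=a_1a_2/a_3$. Then $\langle f_{g'},\mu_g\rangle$ is the average of
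$$\int\Phi\big(f(t|\tilde x),\nu(t,x),f(t|x)\big)\,dt$$
over independent draws $\tilde x$ from group $g'$ and $x$ from group $g$.

The difference of this integral between $P$ and $P'$ equals $\sum_{i=1}^3\langle h_i,u_i\rangle$. Here $u_i$ is the difference of the $i$th arguments, and $h_i$ is the average of $\partial_i\Phi$ along the segment joining the two argument vectors. By A.2 and A.3, all these functions have bounded $C^s$ norm. Each $u_i$ integrates to zero on every cell, so the difference is at most $C\eta(\mathcal V)$ in absolute value. Now apply (2).

**Lower bound.** Take $h,u$ admissible in the definition of $\eta(\mathcal V)$. Since $\int u=0$, we may center $h$ without changing $\langle h,u\rangle$. After centering, $\|h\|_{C^s}\le2$.

Let $\pi_1=1/3$, and let a point $x_0$ in group 1 have probability $1/6$. Set $f(t|x_0)=1$, and $f(t|x)=1+h(t)/4$ for $x\ne x_0$. Outcomes take values $\pm1$, and control outcomes have conditional mean zero. Under $P$, let $\mu=0$. Under $P'$, let $\mu(t,x)=u(t)1\{x=x_0\}$.

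Both laws belong to $\mathcal P$. They are generated by the unconfounded potential outcomes $Y(t)=\operatorname{sign}(\mu(t,X)-U)$, with $U$ independent and uniform on $[-1,1]$ and control outcome $\operatorname{sign}(-U)$. They induce the same law of $O$, because $\int_v(1\pm u)/2=|v|/2$ for every cell.

All five parameters vanish under $P$. Under $P'$, all $m_{ag}$ vanish and
$$f_1=1+\tfrac h8,\quad f_0=1+\tfrac h4,\quad\bar f=1+\tfrac{5h}{24},\quad\mu_1=\tfrac u2,\quad\mu_0=0,\quad\bar\mu=\tfrac u6.$$
Substitution in (2) gives
$$(d_0,\Delta_1,\Delta_2,\Delta_3,\Delta_4)=\frac{\langle h,u\rangle}4\Big(\frac5{36},\ \frac5{12},\ -\frac1{12},\ -\frac1{12},\ -\frac14\Big).\tag{5}$$
Take the supremum over $h$ and $u$. ∎

## C Proof of Theorem 4.2

Theorem 4.1 and Proposition 4.3 give the upper bounds. It remains to show $\eta(\mathcal V)\gtrsim\rho_K$ for every partition in the class.

Let $m=\lceil4K^{1/d}\rceil$. Divide the unit cube into $m^d$ open cubes $Q$ with lower corners $t_Q$. Fix a nonzero smooth $\chi\ge0$ with compact support in $(0,1)^d$. The functions $u$ below are sums of bumps with disjoint supports, width $1/m$ and height $O(m^{-s})$. They therefore satisfy $\|u\|_{C^s}\le C$.

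### C.1 Arbitrary Partitions

Consider
$$u=m^{-s}\sum_Qa_Q\,\chi(m(t-t_Q)),\qquad a\in[-1,1]^{m^d}.$$
The conditions $\int_vu=0$ impose at most $K$ homogeneous linear constraints on $a$. At an extreme point of the resulting polytope, at least $m^d-K\ge m^d/2$ coordinates equal $\pm1$. There $\langle u,u\rangle\ge cm^{-2s}$. Taking $h=u$ and normalizing gives
$$\eta(\mathcal V)\ge cK^{-2s/d}.\tag{6}$$

### C.2 Grids and Trees

Say that a box *spans* $Q$ in direction $i$ if its $i$th side contains the $i$th side of $Q$. Call $Q$ *good* if there is a set $\mathcal A_Q$ of $b$ directions such that each cell meeting $Q$ spans it in some direction in $\mathcal A_Q$. We claim that at least half the cubes are good.

In a grid, some axis $i$ has at most $K^{1/d}$ intervals. At least half the cubes avoid all cuts on that axis, and these are good with $\mathcal A_Q=\{i\}$. This also covers trees when $d=1$.

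Now take a tree with $d\ge2$. Its leaves have at most $2^dK\le m^d/2$ vertices in total, so at least half the cubes contain no vertex. Fix such a cube $Q$. Each leaf meeting $Q$ spans it in some direction. Otherwise each side of the leaf would have an endpoint inside the corresponding side of $Q$, and these endpoints would form a vertex in $Q$.

If $Q$ lies inside one leaf, any $d-1$ directions will do. Otherwise, the smallest node containing $Q$ is split by a hyperplane through $Q$, perpendicular to some axis $i^*$. Every leaf meeting $Q$ lies on one side of this hyperplane, so none spans $Q$ in direction $i^*$. Thus $Q$ is good with $\mathcal A_Q=\{1,\dots,d\}\setminus\{i^*\}$, and the claim follows.

Write $\partial_{\mathcal A}=\prod_{i\in\mathcal A}\partial_i$ and set
$$u=m^{-s}\sum_{Q\text{ good}}(\partial_{\mathcal A_Q}\chi)(m(t-t_Q)),\qquad h=e^{-(t_1+\dots+t_d)}.$$
Each summand integrates to zero on every cell: integrate first along a direction in $\mathcal A_Q$ in which the cell spans $Q$. Integration by parts gives
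$$\langle h,u\rangle=m^{-s-b}\sum_{Q\text{ good}}\int h(t)\,\chi(m(t-t_Q))\,dt\ge cm^{-s-b}.$$
Hence $\eta(\mathcal V)\ge cK^{-(s+b)/d}$. Together with (6), this proves the theorem. ∎

## D Proof of Proposition 4.3

For $K$ below any fixed constant, use one cell and $Sh=\int h$. For larger $K$, take the largest resolution $k$ or $\kappa$ for which the cell counts given below are at most $K$.

### D.1 Preliminaries

In this appendix, polynomials have degree below $r$ in each variable. If a function $q$ is orthogonal to polynomials on a cube $Q$ of side $\delta$, Taylor's theorem gives
$$\Big|\int_Qqu\Big|\le C\delta^s\|u\|_{C^s}\int_Q|q|.\tag{7}$$
We also apply (7) along one coordinate with the others held fixed.

Divide $[0,1]$ into $N$ equal blocks and each block into $rL$ equal pieces. Number all pieces consecutively from zero. Select those congruent to $a$ modulo $L$, where $0\le a<L$, so that each block has $r$ selected pieces. Let $M_{N,L,a}h$ be constant on each selected piece and zero elsewhere, with $M_{N,L,a}h-h$ orthogonal to polynomials on every block.

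**Lemma D.1.** *This defines a unique linear operator. On each block $I$,*
$$\sup_I|M_{N,L,a}h|\le CL\sup_I|h|.$$
*Consequently, $\|M_{N,L,a}h\|_{L^1}\le C\|h\|_\infty$ and $\|M_{N,L,a}h\|_{L^2}^2\le CL\|h\|_\infty^2$.*

*Proof.* Rescale the block to $[0,r]$, and let $c_i$ be the integral of the output over the $i$th selected piece. The conditions are
$$\sum_{i=0}^{r-1}c_i\bar\phi(i)=\int_0^rh\phi\quad\text{for all polynomials }\phi,\qquad\bar\phi(z)=L\int_{a/L}^{(a+1)/L}\phi(z+y)\,dy.$$
In the monomial basis, $\phi\mapsto\bar\phi$ is unit triangular with entries bounded in terms of $r$. So is its inverse. Choosing $\bar\phi$ to be the Lagrange polynomials at $0,\dots,r-1$ determines the $c_i$ and gives $|c_i|\le C\sup|h|$. The selected pieces occupy a fraction $1/L$ of the block, which gives the three bounds. ∎

Write $M_N=M_{N,1,0}$. By uniqueness, $M_N$ preserves constants on each block.

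### D.2 Grids

Take $S=M_k^{\otimes d}$, which uses $(rk)^d$ equal cells. On each cube of side $1/k$, this map is local, bounded in supremum norm, and preserves constants. Hence
$$\|Sh-h\|_\infty\le Ck^{-\alpha}\|h\|_{C^\alpha}\qquad(0<\alpha\le1).\tag{8}$$
Taking $\alpha=s_0$ proves (4). On each such cube, $Sh-h$ is orthogonal to polynomials. So (7), together with (8) for $\alpha=\min\{s,1\}$, proves (3). Grids are trees, so this also covers trees with $d\le2$.

### D.3 Arbitrary Partitions

Let $\Lambda$ be a linear functional on polynomials with $|\Lambda(\phi)|\le\frac12\int_{I'}|\phi|$ for an interval $I'$. The function
$$\phi\mapsto\int_{I'}|z^r-\phi(z)|\,dz+\Lambda(\phi)$$
is coercive. It is differentiable because $z^r-\phi$ has finitely many zeros. At a minimizer $\phi^*$,
$$\int_{I'}\operatorname{sign}(z^r-\phi^*)\,\phi=\Lambda(\phi)\quad\text{for all polynomials }\phi.\tag{9}$$

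Divide $[0,1]$ into $k$ equal blocks. On a given block, let $\phi_0=1,\phi_1,\dots,\phi_{r-1}$ be the orthonormal polynomials for the uniform probability measure. Divide the block into $k$ equal intervals $I$, and each $I$ into $r$ equal parts $I_0,\dots,I_{r-1}$.

By equivalence of norms on polynomials, there is $c=c(r)>0$ such that (9) applies to $I'=I_a$ and $\Lambda(\phi)=c\int_I\phi_a\phi$. For $a\ge1$, let $\tilde\phi_a$ equal $1/c$ times the resulting sign function on each $I_a$, and zero elsewhere. Put $\tilde\phi_0=1$. Then $\tilde\phi_a-\phi_a$ is bounded and orthogonal to polynomials on each $I$.

The joint level sets of the $\tilde\phi_a$ divide a block into at most $2r$ cells. Taking products over coordinates gives at most $(2rk)^d$ cells.

Let $\Pi$ be the $L^2$ projection onto piecewise polynomials on the cubes of side $1/k$. Expand $\Pi h$ in products of the $\phi_a$, and obtain $Sh$ by replacing each $\phi_a$ with $\tilde\phi_a$. Then $Sh-\Pi h$ is bounded by $C\|h\|_\infty$ and orthogonal to polynomials on cubes of side $k^{-2}$. Moreover,
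$$\langle Sh-h,u\rangle=\langle Sh-\Pi h,u\rangle-\langle h-\Pi h,u-\Pi u\rangle.$$
By (7) and Taylor's theorem, both terms are at most $Ck^{-2s}\|h\|_{C^s}\|u\|_{C^s}$ in absolute value. This proves (3). The map $S$ is again local, bounded and preserves constants, so (8) holds and gives (4).

### D.4 Trees with $d\ge3$

Put $D=d-1$ and $\sigma=\min\{s,D\}$, and write $t=(y,z)\in[0,1]^D\times[0,1]$. Fix $\lambda$ with $1<\lambda<\min\{2s_0,3/2\}$. For each integer $\kappa\ge1$, we construct a tree with $O(2^{d\kappa})$ leaves for which the error in (3) is $O(2^{-(s+\sigma)\kappa})$.

**Step 1: Expansion in $y$.** Let $R_j=M_{2^j}$, $U_0=R_0$, and $U_j=R_j-R_{j-1}$ for $j\ge1$. For $j\ge1$, the operator $U_j$ acts separately on blocks of length $2^{1-j}$. On each block it annihilates constants, and its output is orthogonal to polynomials.

For $l\in\mathbb N_0^D$, let $U_l=\bigotimes_iU_{l_i}$ act on $y$. Let $\bar l$ and $l^+$ be the mean and maximum of the entries of $l$. We claim that
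$$\|U_lh\|_\infty\le C2^{-\alpha\bar l}\|h\|_{C^\alpha}\qquad(0<\alpha\le D).\tag{10}$$

Order the coordinates so that $l_1\ge\dots\ge l_D$, and write $\alpha=k-1+\gamma$ with $k=\lceil\alpha\rceil$. To evaluate $U_lh$ at $y$, we may replace $h(y',z)$ by its mixed difference between $y'$ and $y$ in the coordinates $\{i\le k:l_i\ge1\}$. Indeed, each added term is constant in one of those coordinates and is annihilated. Only points with $|y_i'-y_i|\le2^{1-l_i}$ matter. At such points the mixed difference is at most
$$C\|h\|_{C^\alpha}2^{-(l_1+\dots+l_{k-1}+\gamma l_k)}.$$
The sum in the exponent is at least $\alpha\bar l$, which proves (10).

The sum of the $U_l$ over $l^+\le j$ equals $R_j^{\otimes D}$. Hence $h=\sum_lU_lh$, with absolute and uniform convergence. Applying (7) along a coordinate of maximal level gives
$$|\langle U_lh,u\rangle|\le C2^{-\sigma\bar l-sl^+}\|h\|_{C^s}\|u\|_{C^s}.\tag{11}$$

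**Step 2: Retained indices.** Put $\delta(l)=l^+-\bar l$ and $e(l)=\kappa-\bar l$, and define
$$\mathcal L=\{l:\bar l+\delta(l)/4\le\kappa\}.$$
For $l\in\mathcal L$, we have $0\le\delta(l)\le4e(l)$. Every entry of $l$ lies between $\bar l-(D-1)\delta(l)$ and $\bar l+\delta(l)$. Therefore
$$|l_i-\kappa|\le4D\,e(l)\quad\text{for all }i,\qquad\text{and hence}\qquad\sum_{l\in\mathcal L}2^{-c\,e(l)}\le C_c\quad\text{for every }c>0.\tag{12}$$
Let $j_0=\lfloor\kappa/(32D^2)\rfloor$ and $\mathcal L'=\{l\in\mathcal L:l^+>j_0\}$. All indices with $l^+\le j_0$ belong to $\mathcal L$.

**Step 3: The partition.** Set $q_l=q_*+\lceil\lambda\bar l\rceil$, where the integer constant $q_*\ge0$ is large enough that $\sum_{l\in\mathbb N_0^D}2^{-q_l}\le1$.

Choose pairwise disjoint residue classes $a_l$ modulo $2^{q_l}$ for $l\in\mathcal L'$. As in the proof of Kraft's inequality, this can be done in order of increasing $q_l$. At each stage, the earlier classes are unions of classes for the current modulus and have total density below one.

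Let $m=q_*+\lceil(1+\lambda)\kappa\rceil$. Cut the $z$-axis into $r2^m$ equal slabs, numbered from zero. A slab has *type* $l$ if its number is congruent to $a_l$ modulo $2^{q_l}$. Divide a slab of type $l$ into a grid with $r2^{\max\{l_i,j_0\}}$ equal intervals in coordinate $y_i$. Divide each remaining slab using $r2^{j_0}$ equal intervals in every $y_i$. The result is a tree.

The slabs without a type contribute at most $C2^{m+Dj_0}\le C2^{3\kappa}$ cells. There are $rN_l$ slabs of type $l$, where
$$N_l=2^{m-q_l}\asymp2^{\kappa+\lambda e(l)}.$$
If some $l_i<j_0$, then (12) gives $e(l)\ge\kappa/(8D)$, so $Dj_0\le e(l)/4$. Thus in every case
$$\sum_i\max\{l_i,j_0\}\le D\kappa-(D-\tfrac14)e(l).$$
Type $l$ therefore contributes at most $C2^{d\kappa}2^{-(D-\lambda-1/4)e(l)}$ cells. Since $D-\lambda-1/4>0$, (12) bounds the total number of cells by $C2^{d\kappa}$.

**Step 4: The surrogate.** Let $M^l=M_{N_l,2^{q_l},a_l}$ and $M_{2^m}$ act on $z$. The pieces selected by $M^l$ are exactly the slabs of type $l$. Define
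$$Sh=M_{2^m}R_{j_0}^{\otimes D}h+\sum_{l\in\mathcal L'}M^lU_lh.$$
This function is constant on every cell, and
$$Sh-h=(M_{2^m}-\mathrm{Id})R_{j_0}^{\otimes D}h+\sum_{l\in\mathcal L'}(M^l-\mathrm{Id})U_lh-\sum_{l\notin\mathcal L}U_lh.$$

Take $\|h\|_{C^s},\|u\|_{C^s}\le1$ and pair each of the three terms with $u$. By (7) in the coordinate $z$, the first contributes at most $C2^{-sm}\le C2^{-2s\kappa}$.

By (7), Lemma D.1 and (10), the second contributes at most
$$C\sum_{l\in\mathcal L'}N_l^{-s}2^{-\sigma\bar l}\le C2^{-(s+\sigma)\kappa}\sum_{l\in\mathcal L}2^{-(\lambda s-\sigma)e(l)}\le C2^{-(s+\sigma)\kappa}.$$
The last step uses $\lambda s>\sigma$ and (12).

For the third term, use (11). Since $\sigma\le s$,
$$\sigma\bar l+sl^+\ge(s+\sigma)\big(\bar l+\delta(l)/4\big)+s\delta(l)/2.$$
Group the indices by the vector $(l^+-l_i)_i\in\mathbb N_0^D$, whose entries sum to $D\delta(l)$. Within a group, $\delta$ is constant and $\bar l$ increases in unit steps. The sum over its members outside $\mathcal L$ is therefore at most $C2^{-(s+\sigma)\kappa}2^{-s\delta/2}$. The factors $2^{-s\delta/2}$ are summable over groups. This proves (3).

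**Step 5: Stability.** As in (8), the first term of $Sh$ is uniformly within $C2^{-s_0j_0}\|h\|_{C^{s_0}}$ of $h$. The other terms have disjoint supports. By Lemma D.1 and (10), the squared $L^2$ norm of their sum is at most
$$C\sum_{l\in\mathcal L'}2^{q_l}\|U_lh\|_\infty^2\le C\|h\|_{C^{s_0}}^2\sum_{l^+>j_0}2^{-(2s_0-\lambda)\bar l}.$$
This is the tail of a convergent series, and $j_0\to\infty$ with $\kappa$. This proves (4). ∎

## E Supplementary Material for Section 5

### E.1 Proof of Theorem 5.1

Condition on the training half. Since $p\pi_{g'}f_{g'}(t)=p\,w(t,x)f(t|x)$, direct integration gives
$$\begin{aligned}E\Psi_{12}-\beta=p\,E_X\Big[1\{G=g\}\Big\{&\langle(\hat w-w)(\mu-\hat\mu),f\rangle+\pi_{g'}\langle S\hat\mu-\hat\mu,f_{g'}\rangle\\&+\langle S\hat w-\hat w,\mu f\rangle-\langle S(\hat w\hat\mu)-\hat w\hat\mu,f\rangle\Big\}\Big],\end{aligned}$$
where the conditional functions are evaluated at $X$. By Cauchy–Schwarz, the first term has expected absolute value at most $Cr_\mu r_w$. By (3), the other three are $O(\rho_K)$.

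Let $\Psi^0$ be the kernel with the true nuisances and with $S$ replaced by the identity. By (4) and the boundedness of $Y$, $f$ and the nuisances,
$$E(\Psi_{12}-\Psi^0_{12})^2\le C(\epsilon_K+r_\mu+r_w)^2.$$
The variance of a U-statistic of order two is at most $C/n$ times the second moment of its kernel. The conditionally centered average of $\Psi-\Psi^0$ therefore has $L^2$ norm at most $Cn^{-1/2}(\epsilon_K+r_\mu+r_w)$.

The kernel $\Psi^0$ is bounded and has mean $\beta$. Its two centered first-order projections sum to $\psi$. By Hoeffding's decomposition, its average equals $\beta$ plus the half-sample mean of $\psi$, up to $O(1/n)$ in $L^2$. Averaging over the two halves proves the bound.

The limit statement follows from the central limit theorem and the delta method. The denominators are bounded away from zero by A.1 and A.2. ∎

### E.2 Proof of Theorem 5.2

**Lower bound.** Since $B\ge6|\mathcal W|$, the two laws in Appendix B can be chosen in $\mathcal P_0$. They induce the same records, so (5) and Appendix C give risk at least $c\rho_K$ for every partition in the class.

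Next use the same construction with a fixed nonzero $h$ satisfying $\int h=0$ and $\|h\|_{C^s}\le1$, and with $u=n^{-1/2}h$. Formula (5) needs only $\int u=0$, so the parameters differ by at least $cn^{-1/2}$. Even with $T$ observed, the chi-square divergence for one observation is at most $1/n$. The total variation distance between the samples is thus at most $\frac12\sqrt{e-1}<1$. Le Cam's two-point bound gives risk at least $cn^{-1/2}$.

**Nuisance estimators.** Choose $s_0\in(1/2,1]$ and $s_1,s_2$ with $s_0+d/2<s_1<s_2<s$. For each covariate value $x$ and $j\in\{0,1\}$, put
$$\zeta_{xj}(t)=p\,P(X=x)\,\mu(t,x)^jf(t|x),\qquad\Lambda_n(h)=E_n\big[A1\{X=x\}Y^j\,Sh(T)\big],$$
where the mean is over the training half. Then $E\Lambda_n(h)=\langle Sh,\zeta_{xj}\rangle$.

Let $\hat\zeta_{xj}$ minimize $\|h\|_{L^2}^2-2\Lambda_n(h)$ over a fixed closed $C^s$ ball containing all possible $\zeta_{xj}$. When $j=0$, add the constraint $h\ge p/B^2$. The feasible set is convex and compact in the supremum norm, so the minimizer exists and is unique. Dropping subscripts, optimality and (3) give
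$$\|\hat\zeta-\zeta\|_{L^2}^2\le C\rho_K+2\big|(\Lambda_n-E\Lambda_n)(\hat\zeta-\zeta)\big|.\tag{13}$$

Every $h\in C^{s_2}$ extends, with comparable norm, to a function of period 2 in each coordinate. Periodic $C^{s_2}$ embeds in the Sobolev space $H^{s_1}$. Thus $h=\sum_{\xi\in\mathbb Z^d}c_\xi e_\xi$, where the $e_\xi$ are the Fourier characters and
$$\sum_\xi(1+|\xi|)^{2s_1}|c_\xi|^2\le C\|h\|_{C^{s_2}}^2.$$
The series converges uniformly, and each $S$ in Appendix D is continuous in the supremum norm. By Cauchy–Schwarz,
$$|(\Lambda_n-E\Lambda_n)(h)|\le CZ_n\|h\|_{C^{s_2}},\qquad Z_n^2=\sum_\xi(1+|\xi|)^{-2s_1}|(\Lambda_n-E\Lambda_n)(e_\xi)|^2.$$
By (4), $\|Se_\xi\|_{L^2}\le C(1+|\xi|)^{s_0}$. Since $s_1-s_0>d/2$, we obtain $EZ_n^2\le C/n$ uniformly in $K$.

The embedding $C^s\subset C^{s_2}$ is compact. So for each $\tau>0$,
$$\|h\|_{C^{s_2}}\le\tau\|h\|_{C^s}+C_\tau\|h\|_{L^2}.$$
Insert these bounds in (13) and absorb the term linear in $\|\hat\zeta-\zeta\|_{L^2}$. This gives
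$$E\|\hat\zeta-\zeta\|_{L^2}^2\le C\rho_K+C\tau n^{-1/2}+C_\tau n^{-1}.$$

Finally, set
$$\hat\mu(\cdot,x)=\frac{\hat\zeta_{x1}}{\hat\zeta_{x0}},\qquad\hat w(\cdot,x)=E_n[1\{X=x\}]\,\frac{\sum_{\tilde x\text{ in group }g'}\hat\zeta_{\tilde x0}}{\hat\zeta_{x0}}.$$
The population versions of these formulas equal $\mu$ and $w$. The denominators are bounded below, so the estimators have bounded $C^s$ norms. As $\tau$ is arbitrary,
$$r_\mu^2+r_w^2\le C\rho_K+o(n^{-1/2}),$$
uniformly in $K$ and $P\in\mathcal P_0$.

**Upper bound.** Theorem 5.1 now gives $E|\hat\beta-\beta|\le C(n^{-1/2}+\rho_K)$. The map from the $\beta_{gg'}$ and the simple means to $\theta$ is Lipschitz on a neighborhood of fixed radius around the truth. Since $\hat\theta$ is truncated, $|\hat\theta-\theta|$ is at most a constant times the total error in its inputs. This proves the risk bound. If $\sqrt n\rho_K\to0$, the rate conditions of Theorem 5.1 hold, and the normal limit follows. ∎
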